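\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{x}}

\title{Tuning the Reversible Jump ZigZag Sampler\\ Can Give an Exponential Speed-Up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reversible jump ZigZag sampler for variable selection removes a variable with probability $p$ whenever its coefficient hits zero. It was introduced with the empirical choice $p=0.6$, and the later sticky samplers remove the variable every time. We show that this choice can decide whether convergence takes logarithmic or exponential time. For any $0<p_1<p_0\le 1$ we construct a spike-and-slab posterior with $d$ variables on which the sampler, started from the empty model, converges in total variation in time $O(\log d)$ for each fixed $p\le p_1$, but needs time $e^{cd}$ for every $p\ge p_0$. The sticky sampler also needs time $e^{cd}$. For fixed $p\le p_1/2$ the logarithmic bound holds from every starting point in a fixed cube. The slow convergence is not due to local modes: the likelihood is log-concave, adding a variable always increases the posterior probability of a model, and collapsed Gibbs sampling converges in one sweep. The example is a worst-case construction, namely a well-specified multinomial logit model with exponentially many categories and observations.
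\end{abstract}

\section{Introduction}

Samplers based on piecewise deterministic Markov processes (PDMPs), such as ZigZag \citep{bfr} and the Bouncy Particle Sampler \citep{bvd}, are now used for model choice as well as for parameter estimation. \citet{cfs} showed how to apply them to variable selection. A variable whose coefficient reaches zero leaves the model with some probability $p$, and it returns at a rate proportional to $p$. The sticky samplers of \citet{sticky} always remove the variable and remember its velocity. The latent sticky samplers of \citet{cn} also make the time spent at zero deterministic.

Every $p\in(0,1]$ gives a valid algorithm, and little is known about how much the choice matters. In experiments on a product distribution, \citet{cfs} found that values between $0.2$ and $0.7$ were best for posterior means, and that larger values were better for inclusion probabilities. They settled on $p=0.6$, suggested that better tuning could improve mixing, and asked for theory. \citet{sticky} compare the reversible jump and sticky samplers by heuristics and simulation. \citet{cn} prove that deterministic sticking times reduce the asymptotic variance of marginal averages for product targets.

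This paper shows that the gain from tuning $p$ can be exponential in the number of variables, $d$. For instance, there are posteriors on which the ZigZag sampler started from the empty model needs time $e^{cd}$ if $p=0.6$, and time $O(\log d)$ if $p=0.59$. On the same posteriors $p=0.25$ gives convergence in time $O(\log d)$ from every starting point in a fixed cube, whereas both sticky samplers have exponential mixing time over such starting points. Thus the parameter that the sticky samplers dispense with can be worth an exponential factor.

It is easy to slow these samplers down by putting a barrier between models \citep[see the trans-dimensional example of][]{tempered}. Our posteriors have no barrier. They are log-concave within each model, and the model probabilities increase along every path from the empty model to the full one. The delay arises because waiting for one group of removed variables gives a second group time to drift past zero. That group is then removed on its way back, and the pattern repeats exponentially many times.

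The closest work on transient behaviour is \citet{transient}. They derive fluid limits for PDMP samplers with convex potentials, in which each ZigZag coordinate moves against the sign of its partial derivative. We use a quantitative form of this property. Their analysis has no moves between models, and neither do the lower bounds for PDMP samplers of \citet{chev26}, \citet{mw} and \citet{luluo}. We know of no earlier result giving a super-polynomial separation between two values of $p$, or between reversible jump and sticky samplers. Our example is in the spirit of the example of \citet{km} for the simplex method. Maxima of affine functions are a standard source of hard convex problems \citep{ny}, and letting each pattern prepare the next is familiar from associative memories \citep{sk}.

Section \ref{sec:samplers} describes the samplers, Section \ref{sec:result} states the results, and Section \ref{sec:example} gives the construction. All proofs are in the appendix.

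\section{ZigZag Samplers for Model Choice}\label{sec:samplers}

\subsection{Spike-and-Slab Posteriors}

Let $\x=(x_1,\ldots,x_d)$ have independent priors $x_j\sim w\mathcal N(0,\sigma^2)+(1-w)\delta_0$. The posterior is
\[
\pi(\mathrm d\x)\propto e^{-U(\x)}\prod_{j=1}^d\{\mathrm dx_j+\beta^{-1}\delta_0(\mathrm dx_j)\},
\qquad \beta=\frac{w}{(1-w)\sqrt{2\pi\sigma^2}},
\]
where $U$ is the negative log-likelihood plus $\|\x\|^2/(2\sigma^2)$. A model is a set $\gamma\subset\{1,\ldots,d\}$ of active variables, and $\pi(\gamma)$ is its posterior probability.

We will use a multinomial logit likelihood. There are $n$ independent observations with
\begin{equation}\label{eq:logit}
P_{\x}(Y=i)\propto\exp(o_i+\bm z_i^T\x),\qquad i=1,\ldots,K,
\end{equation}
where the offsets $o_i$ and covariates $\bm z_i$ are known. For this likelihood $U$ is smooth and strongly convex.

\subsection{Moves Between Models}

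In each sampler below, an active variable $j$ moves with velocity $v_j\in\{-1,1\}$, and $v_j$ changes sign at rate $\max\{0,v_j\partial_jU(\x)\}$. Inactive variables stay at zero. The samplers differ only in what happens at zero.

The \emph{reversible jump} sampler with jump probability $p\in(0,1]$ removes a variable with probability $p$ when it hits zero, and otherwise lets it pass through. Each inactive variable is reintroduced at rate $p\beta$, with a uniformly random velocity.

The \emph{sticky} sampler always removes the variable. It reintroduces it at rate $\beta$, with the velocity that it had on removal. The \emph{latent sticky} sampler does the same, except that the waiting time is exactly $1/\beta$.

For a given sampler and starting state we write $\Delta(t)$ for the total variation distance between the law of the position $\x(t)$ and $\pi$.

\section{Dependence on the Jump Probability}\label{sec:result}

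\begin{theorem}\label{th:main}
Fix $w\in(0,1)$, $\sigma>0$ and $0<p_1<p_0\le1$. There is a constant $c>0$ and, for each large $d$, a model (\ref{eq:logit}) with $K\le e^{3d}$ categories and a true coefficient vector, with the following properties. They hold as $d\to\infty$, uniformly over a set of samples of size $n=\lceil e^{21d}\rceil$ whose probability tends to one.
\begin{enumerate}
\item[(a)] $\pi(\gamma\cup\{j\})\ge e^d\,\pi(\gamma)$ for every model $\gamma$ and every $j\notin\gamma$.
\item[(b)] For the reversible jump sampler with any $p\ge p_0$, and for the sticky sampler, started from the empty model,
\[
\inf_{t\le e^{cd}}\Delta(t)\to1 .
\]
\item[(c)] For each fixed $p\le p_1$ there is a constant $C$ such that the reversible jump sampler started from the empty model has $\Delta(C\log d)\to0$.
\item[(d)] For each fixed $p\le p_1/2$ and $R>0$ there is a constant $C$ such that the reversible jump sampler has $\Delta(C\log d)\to0$, uniformly over all starting states with position in $[-R,R]^d$.
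\end{enumerate}
\end{theorem}

The same posterior is used in all four parts. By (a), the full model has probability tending to one. Also by (a), one sweep of the collapsed Gibbs sampler, which updates each inclusion indicator with $\x$ integrated out, reaches the full model from any start with probability at least $1-de^{-d}$. Since $p_1$ may be arbitrarily close to $p_0$, parts (b) and (c) show that an arbitrarily small change in $p$ can have an exponential effect, anywhere in the range of $p$.

Removing the randomness from the waiting times does not help.

\begin{proposition}\label{prop:latent}
For the same posteriors, the latent sticky sampler has a starting state with position in $[0,1]^d$ from which $\inf_{t\le e^{cd}}\Delta(t)\to1$.
\end{proposition}

\begin{remark}
In terms of the sample size, the two time scales are $n^{c/21}$ and $\log\log n$. Both refer to the clock of the unit-speed process. We do not count gradient evaluations, or the cost of the marginal likelihoods that the collapsed Gibbs sampler needs.
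\end{remark}

\section{The Example}\label{sec:example}

Replacing $(\x,t)$ by $(\lambda\x,\lambda t)$ divides the covariates by $\lambda$, multiplies $\sigma$ by $\lambda$ and divides $\beta$ by $\lambda$. It leaves the form of each sampler unchanged. Taking $\lambda$ to be a large constant, we may therefore assume that $\beta\le1/2$ and
\[
\zeta:=(p_0e^{-2\beta}-p_1)/10>0 .
\]

\subsection{Blocks and Batches}

Choose $T_1$ so that a Poisson variable with mean $p_0\beta T_1/2$ is less than 2 with probability at most $\zeta^2/5$. Put $T_2=\max(T_1,2/\beta)+3$ and $q=\lceil T_2\rceil+2$. These constants do not depend on $d$. Let
\[
b=\Big\lfloor\frac d{q+1}\Big\rfloor,\quad m=\lfloor\zeta b/2\rfloor,\quad
r=\lceil(p_1+8\zeta)m\rceil,\quad \kappa=\lfloor\zeta m\rfloor,\quad N=\lceil e^{\zeta^4b/20}\rceil .
\]
Split the variables into \emph{blocks} $I_1,\ldots,I_q$ of size $b$ and a remainder $B_0$, which has at least $b$ elements. Subscripts of blocks are read modulo $q$. For $k=1,\ldots,N+1$ choose a \emph{batch} $B_k\subset I_k$ of size $m$, in such a way that
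\begin{equation}\label{eq:overlap}
|B_k\cap B_l|\le\kappa\qquad(k\ne l).
\end{equation}
Uniformly random batches have this property with probability tending to one. Indeed the mean overlap of a pair is at most $\zeta m/2$, so each pair fails with probability at most $e^{-\zeta^2m/2}=o(N^{-2})$ \citep{hoeffding}. Write $C_k=I_{k+1}\setminus B_{k+1}$.

\subsection{The Likelihood}

We use the scales
\[
h=e^{-d},\quad \delta=h^3,\quad \omega=h^4,\quad \varepsilon=h^5,\quad \rho=h^9,\quad \tau=h^{10},\quad \eta=h^{20},
\]
and the decreasing levels $L_k=(N+1-k)h$ for $k=0,\ldots,N$. Any polynomial in $d$ multiplied by $Nh$ tends to zero. In particular $L_0\to0$.

Let $S_0(\x)=\min_{j\in B_0}x_j$. For $k\ge1$ let $S_k(\x)$ be the sum of the $r$ smallest coordinates of $\x$ in $B_k$. These functions are concave. Define the convex functions
\[
W=\sum_{j}|x_j-1|,\qquad W_k=\sum_{j\notin B_{k+1}}|x_j-1|+\sum_{j\in B_{k+1}}|x_j+\delta|,\qquad D_k=\sum_{j\in C_k}|x_j-1|,
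\]
and
\begin{align*}
f_k&=L_k-S_k+h^2\,(D_k-\kappa-\tfrac12)_++\varepsilon W,\\
g_k&=L_k+\omega-2S_k+\varepsilon W_k,\\
V&=\max\{\varepsilon W,\ f_0,\ldots,f_N,\ g_0,\ldots,g_N\}.
\end{align*}
Write each $-S_k$ as a maximum over subsets of $B_k$, each $|y|$ as $\max(y,-y)$ and each $y_+$ as $\max(y,0)$. This expresses $V$ as the maximum of $K\le3(N+1)8^d\le e^{3d}$ affine \emph{pieces} $\ell_1,\ldots,\ell_K$, whose partial derivatives lie in $[-3,3]$.

Our model is $P_{\x}(Y=i)\propto\exp\{\ell_i(\x)/\tau\}$. Let $\bm\xi$ be the sample mean of $\nabla\ell_Y$ and let $M=n/\tau\ge h^{-31}$. Up to an additive constant $U=MF$, where
\begin{equation}\label{eq:F}
F(\x)=V_\tau(\x)-\bm\xi^T\x+\frac{\|\x\|^2}{2\sigma^2M},\qquad V_\tau=\tau\log\sum_{i=1}^Ke^{\ell_i/\tau}.
\end{equation}
The true coefficient vector is close to $(1,\ldots,1)$ and is chosen in Lemma \ref{lem:data}.

\subsection{Behaviour of the Sampler}

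Informally, the sampler moves downhill on $V$, and it cannot get below level $L_k$ while $r$ variables of $B_k$ are out of the model. While it waits, the maximum in $V$ is attained by $g_k$. The term $W_k$ then sends the next batch $B_{k+1}$ to just below zero, and sends every other variable to 1. Once enough of $B_k$ has returned, $B_{k+1}$ has to cross zero again, and a fraction of about $p$ of it is removed.

If $pm$ exceeds $r$ by a margin, the sampler waits at level $L_{k+1}$ and the cycle repeats. If fewer than $r$ variables of $B_{k+1}$ are out of the model, it passes $L_{k+1}$ before $B_{k+2}$ has had time to move, and meets no further obstacle. The small overlaps (\ref{eq:overlap}) ensure that lowering one batch does not restore an earlier obstacle, which is how a convex function can contain exponentially many of them. The term involving $D_k$ stops a batch from being lowered until the rest of its block has recovered.

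\section{Discussion}

We have shown that the jump probability can have an exponential effect on the convergence of the reversible jump ZigZag sampler. For any default value of $p$, and for either sticky sampler, there are posteriors without local modes on which a smaller constant $p$ is exponentially faster. Several questions remain.

First, the example is badly conditioned and needs a very large sample, and the constant $c$ is small. It rules out general guarantees, but it does not measure the effect of $p$ on typical regression problems.

Second, we have not shown that small $p$ is always safe. Nor have we found the worst-case mixing time in our example for $p$ between $p_1/2$ and $p_0$. The factor of two arises because a variable may be removed on its way down as well as on its way up.

Third, the proofs use the fact that ZigZag responds to the sign of each partial derivative, however small it is relative to the others. The Bouncy Particle Sampler and Hamiltonian sticky samplers lack this property and are not covered.

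\appendix
\section{Proofs}

Throughout, $d$ is sufficiently large, and ``with high probability'' means with probability $1-o(1)$. From (\ref{eq:F}) we have $V\le V_\tau\le V+3d\tau$. The gradient of $V_\tau$ is the mean of the $\nabla\ell_i$ under weights proportional to $e^{\ell_i/\tau}$, and its Hessian is their covariance divided by $\tau$. Hence $|\partial_i\partial_jF|\le10/\tau$.

Let $Q=[1/2,3/2]^d$. On $Q$ every $S_k$ is at least $1/2$, so every piece of $f_k$ or $g_k$ is at most $-1/4$. As $\varepsilon W\ge0$, these pieces have total weight at most $Ke^{-1/(4\tau)}$ on $Q$. This is doubly exponentially small in $d$.

\subsection{Proof of Theorem \ref{th:main}(a)}

Let $\hat\x_\gamma$ minimise $F$ over vectors that vanish outside $\gamma$.

\begin{lemma}\label{lem:data}
There is a true coefficient vector under which, with high probability, $\max_j|\xi_j|\le\varepsilon/4$ and $|\partial_jF(\hat\x_\gamma)|\ge h^6$ for all $\gamma$ and all $j\notin\gamma$.
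\end{lemma}

\begin{proof}
Draw $\theta_1,\ldots,\theta_d$ independently and uniformly from $[0.4,0.6]$, and put $x_j^*=1+(\tau/\varepsilon)\tanh^{-1}(2\theta_j-1)$. Then $\x^*\in Q$. The pieces of $\varepsilon W$ are $\varepsilon\sum_je_j(x_j-1)$ with $\bm e\in\{-1,1\}^d$. So, up to an error $nKe^{-1/(4\tau)}$ in total variation, the data are $n$ sign vectors with independent entries and $P(e_j=1)=\theta_j$.

Under this law, averaged over $\bm\theta$, the $\xi_j$ are independent, and $\max_j|\xi_j|\le\varepsilon/4$ with high probability. Each $\xi_j$ lies on a grid of spacing $2\varepsilon/n$. Each grid point has probability at most $5\int_0^1\binom ni\theta^i(1-\theta)^{n-i}\,\mathrm d\theta=5/(n+1)$. Hence $\xi_j$ falls in a given interval of length $2h^6=2\varepsilon h$ with probability at most $6h$.

For $j\notin\gamma$ we have $\partial_jF(\hat\x_\gamma)=\partial_jV_\tau(\hat\x_\gamma)-\xi_j$, and $\hat\x_\gamma$ does not depend on $\xi_j$. So the second condition fails with probability at most $6hd2^d\to0$. For some value of $\x^*$ the total failure probability is at most its average.
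\end{proof}

From now on we fix data with these two properties. A step in coordinate $j$ from $\hat\x_\gamma$ shows that
\[
F(\hat\x_\gamma)-F(\hat\x_{\gamma\cup\{j\}})\ge h^{12}\tau/20=h^{22}/20 .
\]
The eigenvalues of $\nabla^2U$ lie between $\sigma^{-2}$ and $10dM/\tau=e^{O(d)}$. Comparison with Gaussian integrals gives $\log\pi(\gamma)=\text{const}-MF(\hat\x_\gamma)+O(d^2)$. Adding $j$ therefore increases $\log\pi(\gamma)$ by at least $h^{-9}/20-O(d^2)\ge d$. \qed

\subsection{The Gradient}

Call an index $k\in\{0,\ldots,N\}$ \emph{engaged} at $\x$ if $g_k(\x)\ge V(\x)-\rho$. Call it \emph{dominant} if every function other than $g_k$ in the definition of $V$ is less than $V(\x)-\rho$. A dominant index is engaged.

\begin{lemma}\label{lem:grad}
Let $\|\x\|_\infty\le1/h$.
\begin{enumerate}
\item[(a)] $\partial_jF\le-\varepsilon/2$ if $x_j\le-3\delta/2$. The same holds if $x_j\le1-\delta/2$ and $j\notin B_{k+1}$ for every engaged $k$.
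\item[(b)] $\partial_jF\ge\varepsilon/2$ if $x_j\ge1+\delta/2$ and $\min_ix_i\ge-2\delta$. The same holds if $x_j\ge-\delta/2$ and $j\in B_{k+1}$ for a dominant $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Pieces below $V(\x)-\rho$ have total weight at most $Ke^{-1/h}=o(\varepsilon)$. The prior contributes $o(\varepsilon)$ to $\partial_jF$, and $|\xi_j|\le\varepsilon/4$. So it suffices to show that each piece within $\rho$ of $V(\x)$ has $j$th slope at most $-\varepsilon$ in (a), and at least $\varepsilon$ in (b).

Such a piece uses the correct sign in any term $|x_j-y|$ with $|x_j-y|\ge\delta/2$, because correcting a wrong sign would raise it by at least $\varepsilon\delta>\rho$. The terms $-S_k$ contribute only non-positive slopes. This proves (a).

In the first case of (b), a piece whose chosen subset of $B_k$ contains $j$ has value below $-1/2$, while $V\ge0$. So no relevant piece has a negative contribution. In the second case only pieces of $g_k$ are relevant, and $j\notin B_k$.
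\end{proof}

Let $H=[-2\delta,1+\delta]^d$. On $H$ we have $S_k\ge-2d\delta$, and $W$, $W_k$ and $D_k$ lie in $[0,2d]$. We will often use the fact that, for $\x\in H$, $l\ge1$ and $y>0$,
\begin{equation}\label{eq:few}
\text{if fewer than $r$ coordinates in $B_l$ are below $y$, then } S_l\ge y-2d\delta .
\end{equation}

\begin{lemma}\label{lem:engaged}
Let $\x\in H$.
\begin{enumerate}
\item[(a)] If $k$ is engaged, then $S_k\le2\omega$, $D_k\le\kappa+\frac12+3dh$, $|V-L_k|\le5d\delta$, and $S_l\ge h/2$ for all $l<k$.
\item[(b)] If $S_k\le\omega/4$, $D_k\le\kappa+\frac12$, and $S_l\ge1/4$ for all $l<k$, then $k$ is dominant.
\end{enumerate}
\end{lemma}

\begin{proof}
We have
\[
g_k-f_k=\omega-S_k-h^2(D_k-\kappa-\tfrac12)_++\varepsilon(W_k-W).
\]
If $k$ is engaged this is at least $-\rho$, so $S_k+h^2(D_k-\kappa-\frac12)_+\le2\omega$. This gives the first two bounds. The third follows from $f_k\le V\le g_k+\rho$. The fourth follows from $L_l-S_l\le f_l\le V$.

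In (b), $g_k-f_k\ge3\omega/4-2d\varepsilon>\rho$ and $g_k\ge L_k\ge h$. The functions $f_l$ and $g_l$ are negative for $l<k$, and are at most $L_k-h/2$ for $l>k$. Finally $\varepsilon W\le h/2$.
\end{proof}

\subsection{Paths of the Sampler}

We construct the reversible jump and sticky samplers from the following independent ingredients for each variable $j$, taking $p=1$ for the sticky sampler.
\begin{itemize}
\item A unit-rate Poisson process $\Pi_j$ on $[0,\infty)^2$. A point $(t,y)$ switches $v_j$ if $j$ is active and $y\le v_j\partial_jU(\x(t))$.
\item A sequence of \emph{coins}, used at successive hits of zero. Each removes the variable with probability $p$.
\item A Poisson clock of rate $p\beta$, whose \emph{rings} carry uniform marks in $\{-1,1\}$. A ring reintroduces $j$ if it is inactive. The reversible jump sampler uses the mark as the new velocity. A ring with mark $+1$ is a \emph{call}.
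\end{itemize}
We follow the process up to time $3N$, and statements about paths refer only to this period. Let $\mathcal G$ be the event that
\begin{enumerate}
\item[(G1)] for each $j$, every time interval of length $\eta$ contains a point of $\Pi_j$ with $y\le h^{-21}$; and
\item[(G2)] any two rings, of the same or different clocks, are more than $h^2$ apart.
\end{enumerate}
These fail with probabilities at most $d(6N/\eta+1)e^{-1/(2h)}$ and $3N(d\beta h)^2$. So $\mathcal G$ has high probability.

A velocity never switches to the uphill direction, and $Mh^{10}\ge h^{-21}$. Hence (G1) gives the following rule.
\begin{quote}
($*$) If $\partial_jF$ has constant sign and modulus at least $h^{10}$ during an interval, then $j$ moves downhill whenever it is active, except possibly within time $\eta$ after the start of the interval or after a reintroduction of $j$.
\end{quote}

Put $t_*=0$ if the process starts in $[0,1]^d$. Otherwise, for a start in $[-R,R]^d$ with $R\ge2$, put $t_*=3R$. On $\mathcal G$ we have $\x(t)\in H$ for all $t\ge t_*$. Indeed, by ($*$) and Lemma \ref{lem:grad}(a), all coordinates are at least $-2\delta$ from time $R+2\eta$ onwards. At that time they are at most $2R+2\eta$. Lemma \ref{lem:grad}(b) then brings them below $1+\delta$ by time $3R$ and keeps them there. The same barriers confine a start in $[0,1]^d$ from time zero.

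Say that $j$ is \emph{raised} on an interval if at no interior time does it belong to $B_{k+1}$ for an engaged $k$. Say that $j\in B_{k+1}$ is \emph{lowered} on an interval if $k$ is dominant throughout. Say that $j$ is \emph{high} if $|x_j-1|\le\delta$. We abbreviate $S_k(\x(t))$ to $S_k(t)$, and similarly for $D_k$ and $V$.

\begin{lemma}\label{lem:paths}
On $\mathcal G$ the following hold for $t_*\le s\le t$.
\begin{enumerate}
\item[(a)] $V(t)\le V(s)+3\delta$.
\item[(b)] If $j$ is raised on $[s,t]$, then $x_j(t)\ge\min\{x_j(s)-2\eta,\,1-\delta\}$. If $j$ is also active throughout, which is the case when $x_j(s)>\eta$, then $x_j(t)\ge\min\{x_j(s)+t-s-2\eta,\,1-\delta\}$.
\item[(c)] If $j$ is raised on $[s,t]$ and is called twice in $[s+1,t-1]$, then it is high at time $t$.
\item[(d)] If $j$ is lowered on $[s,t]$, $t-s\ge3/2$, and its clock does not ring in $[t-3\eta,t]$, then $j$ is inactive or negative at time $t$.
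\item[(e)] If $B_l$ is raised on $[s,t]$ and $S_l(s)\ge\omega/4$, then $S_l(t)\ge\min(t-s,1/2)$.
\item[(f)] If $C_k$ is raised on $[s,t]$, $t-s\ge1/4$ and $D_k(s)\le\kappa+\frac12+3dh$, then $D_k(t)\le\kappa+\frac12$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In time $\eta$, $\partial_jF$ changes by at most $10d\eta/\tau=10dh^{10}$. By ($*$), a variable that has been active for the last $\eta$ time units therefore has $v_j\partial_jF\le11dh^{10}$. On $H$ we always have $|\partial_jF|\le4$, and by (G2) there are at most $3Nh^{-2}+1$ reintroductions. So $F$ increases by at most
\[
33Nd^2h^{10}+4\eta(3Nh^{-2}+1+d)\le\delta .
\]
The claim follows because $|F-V|\le\delta$ on $H$.

(b) By Lemma \ref{lem:grad}(a) and ($*$), a raised variable below $1-\delta/2$ moves down for at most time $\eta$. It then moves up until it is removed or reaches $1-\delta/2$. After a reintroduction it stays above $-\eta$.

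(c) Suppose that at some time in $[s,t-1]$ either $x_j>\eta$, or $j$ is active with $x_j\ge0$ and $v_j=1$. Then $j$ stays active, and (b) applies. If there is no such time, then $j$ is inactive at some time before $s+1/2$. Moreover each reintroduction up to time $t-1$ is downwards, and is followed within $2\eta$ by removal at velocity $+1$. By (G2), $j$ is then inactive just before each ring in $[s+1,t-1]$. The reversible jump sampler reintroduces it upwards at the first call. The sticky sampler does so at one of any two consecutive rings. Either way we have a contradiction.

(d) By Lemma \ref{lem:grad}(b) and ($*$), $j$ is inactive or moving down through negative values by time $s+1+2\delta$, unless it is already below $-\delta/2+\eta$. Once it is moving down through negative values it continues to $-\delta/2$, and afterwards stays below $-\delta/2+\eta$. After an upward reintroduction it is back at zero within $2\eta$, where it is removed or passes downwards.

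(e) Consider any subset over which $S_l$ is a minimum. At time $s$ it contains a coordinate of size at least $\omega/(4d)>\eta$. If some coordinate of the subset is high at time $t$, the sum over the subset is at least $1/2$. Otherwise (b) shows that the sum is at least $\omega/4+t-s-2d\eta\ge t-s$.

(f) By (b), no term of $D_k$ grows by more than $\delta$. If $x_j(s)\in(\eta,3/4]$ for some $j\in C_k$, that term falls by at least $1/5$, which suffices. Otherwise every coordinate in $C_k$ is at most $\eta$ or more than $3/4$ at time $s$. There are at most $\kappa$ of the first kind, and those of the second kind are high at time $t$. So $D_k(t)\le\kappa+2d\delta$.
\end{proof}

Let $s_k$ be the first time from $t_*$ onwards at which $k$ is engaged. Let $t_k$ be the first time from $s_k$ onwards at which $S_k\ge\omega/4$. These are stopping times, possibly infinite. If $s_k$ is finite we say that \emph{episode} $k$ begins at $s_k$.

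On $\mathcal G$, Lemmas \ref{lem:engaged}(a) and \ref{lem:paths}(a) show that at most one index is engaged at a time, and that the engaged index never decreases. Let $s_k^+$ be the time at which the next episode after $k$ begins, or infinity if there is none. All variables outside $B_{k+1}$ are raised on $[s_k,s_k^+]$.

\begin{lemma}\label{lem:episode}
On $\mathcal G$, each episode $k$ has the following properties.
\begin{enumerate}
\item[(a)] $s_k^+\ge t_k+h/(4d)$, and every variable is raised on $[t_k+3\omega,s_k^+]$.
\item[(b)] At most $2\kappa+1$ coordinates in $C_k$ are $1/2$ or less at time $s_k$.
\item[(c)] $S_l\ge1/4$ on $[s_k+1/4,s_k^+]$ for all $l<k$.
\item[(d)] $B_{k+1}$ is lowered on $[s_k+1/4,t_k]$, if this interval is not empty.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $S_k\le2\omega$ on $[s_k,t_k]$, while $S_k(s_k^+)\ge h/2$. Since $S_k$ changes at rate at most $d$, the first claim follows. By Lemma \ref{lem:paths}(e), $S_k>2\omega$ on $[t_k+3\omega,s_k^+]$, so $k$ is not engaged there.

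(b) This follows from $D_k(s_k)<\kappa+1$.

(c) If $B_l$ is not in the block $I_{k+1}$, apply Lemma \ref{lem:paths}(e) from time $s_k$, when $S_l\ge h/2$. If it is in that block, then (b), Lemma \ref{lem:paths}(b) and (\ref{eq:overlap}) show that at most $3\kappa+1<r$ of its coordinates are below $1/3$. Now use (\ref{eq:few}).

(d) On this interval $S_k\le\omega/4$, and $D_k\le\kappa+\frac12$ by Lemma \ref{lem:paths}(f). Together with (c), these are the conditions of Lemma \ref{lem:engaged}(b).
\end{proof}

\subsection{Convergence Near the Mode}

Let $T^*$ be the first time at which all variables are high.

\begin{lemma}\label{lem:final}
We have $\pi(Q)\to1$. Further, for $2\le T\le d$, $\Delta(T)\le P(T^*>T-2)+o(1)$, uniformly in the starting state.
\end{lemma}

\begin{proof}
Keeping only the pieces of $\varepsilon W$ in (\ref{eq:F}) gives the potential $U_0(\x)=\sum_ju_j(x_j)$, where
\[
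u_j(y)=n\log[2\cosh\{\varepsilon(y-1)/\tau\}]-M\xi_jy+y^2/(2\sigma^2).
\]
Everywhere $U\ge U_0$. On $Q$, both $U-U_0$ and its partial derivatives are at most $6MKe^{-1/(4\tau)}$ in modulus. Let $\mu_j$ have density proportional to $e^{-u_j}$, and let $\mu$ be the product of the $\mu_j$.

As $|\xi_j|\le\varepsilon/4$, the minimiser $\hat y_j$ of $u_j$ is within $\tau/\varepsilon$ of 1. So $u_j''(\hat y_j)\ge0.4\,n(\varepsilon/\tau)^2$, while $|u_j'''|\le n(\varepsilon/\tau)^3$. In the variable $z=(y-\hat y_j)u_j''(\hat y_j)^{1/2}$, the potential therefore has derivative $z+O(n^{-1/2}z^2)$. Using this for $|z|\le d$, and convexity for the tails, the rescaled $\mu_j$ is within $o(1/d)$ of $\mathcal N(0,1)$ in total variation. Hence $\mu(Q)\to1$. With the bounds on $U-U_0$ and Theorem \ref{th:main}(a), it follows that $\pi$ is within $o(1)$ of $\mu$.

The ZigZag process for $\mathcal N(0,1)$ is exponentially ergodic: from each fixed state, its total variation distance from equilibrium decays exponentially in time \citep{br,brz}. Start the ZigZag process for $u_j$ at $(\hat y_j,\pm1)$, and rescale time by the same factor as space. Up to rescaled time $d$, it can be coupled with the Gaussian process except with probability $O(n^{-1/2}d^3)$. At that time, which is less than 1 on the original scale, it is within $o(1/d)$ of its invariant law. It remains so at all later times.

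Outside $[1-\delta,1+\delta]$ we have $|u_j'|\ge M\varepsilon/2$. So from any start in this interval, the process for $u_j$ reaches $\hat y_j$ within time 1, except with probability $e^{-M\varepsilon/8}$. The coordinates of the ZigZag process for $U_0$ are independent. Started with all variables high, its position is thus within $o(1)$ of $\mu$ at every time from 2 onwards.

Run this process from the state of the sampler at $T^*$, using the same $\Pi_j$. By (G1) it stays in $Q$. It agrees with the sampler up to time $T$, except with a further probability of at most $6TdMKe^{-1/(4\tau)}=o(1)$. The strong Markov property at $T^*$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}(b)}

We add three events to $\mathcal G$.
\begin{enumerate}
\item[(E1)] Some variable in $B_0$ has no ring in $[0,T_2+2]$.
\item[(E2)] For each block and each integer $0\le i\le3N$, all but at most $\kappa$ variables of the block are called twice in $[i,i+T_1]$.
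\item[(E3)] For each $k<N$ with $t_k$ finite, at least $r+1$ variables of $B_{k+1}$ have no ring in $(t_k,t_k+2]$ and have a next unused coin that removes them.
\end{enumerate}
Event (E1) has high probability because $|B_0|\ge b$. In (E2) each variable fails with probability at most $\zeta^2/5$, while $\kappa/b\to\zeta^2/2$. In (E3), given the past at $t_k$, the variables succeed independently with probability at least $p_0e^{-2\beta}=p_1+10\zeta$, while $r+1\le(p_1+9\zeta)m$. By Hoeffding's inequality, each of the $O(N)$ conditions in (E2) and (E3) fails with probability at most $e^{-\zeta^4b/8}$. So all these events hold with high probability, and we assume that they do.

By (E2) and Lemma \ref{lem:paths}(c),
\begin{equation}\label{eq:recover}
\text{if $I_{k+1}$ is raised on $[t-T_2,t]$, then } D_k(t)\le\kappa(1+2\delta)+d\delta\le\kappa+\tfrac12 .
\end{equation}
We show by induction that episodes $0,1,2,\ldots$ occur in turn, until some $t_k$ exceeds $2N$, and that
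\begin{equation}\label{eq:induct}
t_k\ge s_k+7/4,\qquad t_k\ge t_{k-1}+2,\qquad S_k\le\omega/4\ \text{ on }[t_{k-1},t_k],
\end{equation}
where $t_{-1}=0$.

By (E1), $S_0\le0$ on $[0,T_2+2]$, so no index $k\ge1$ is engaged in that period. If index 0 is not engaged before $T_2$, then it is dominant at $T_2$, by (\ref{eq:recover}) and Lemma \ref{lem:engaged}(b). Hence $s_0\le T_2$ and $t_0\ge T_2+2$. This gives (\ref{eq:induct}) for $k=0$.

Suppose that (\ref{eq:induct}) holds up to $k$ and that $t_k\le2N$. Then $k<N$, since $t_k\ge2k+2$. By Lemma \ref{lem:episode}(d), $B_{k+1}$ has been lowered for at least time $3/2$ at $t_k$. By Lemma \ref{lem:paths}(d) and (G2), all but at most one of its variables are then inactive or negative. By (E3), at least $r$ of them remain non-positive on $[t_k,t_k+2]$. So on this interval $S_{k+1}\le0$, and no index above $k+1$ is engaged.

Suppose that no new episode begins before time $t=t_k+1/4$. Then $S_l(t)\ge1/4$ for all $l\le k$, by Lemmas \ref{lem:episode}(c) and \ref{lem:paths}(e). If $k+1<q$, the block $I_{k+2}$ has been raised since time 0, and $t\ge T_2$. Otherwise it has been raised since time $t_{k+1-q}+1$, which is a period of at least $2(q-1)-1\ge T_2$. In both cases (\ref{eq:recover}) and Lemma \ref{lem:engaged}(b) show that $k+1$ is dominant at time $t$.

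Thus $s_{k+1}\le t_k+1/4$ and $t_{k+1}\ge t_k+2$, which completes the induction.

At every time $t\le2N$, therefore, some $S_k(t)$ is at most $\omega/4$, and so $\x(t)\notin Q$. Since $\pi(Q)\to1$ and $N$ is exponential in $d$, the result follows. \qed

\subsection{Proof of Proposition \ref{prop:latent}}

Start with $x_j=1$ outside $B_0$, and with the variables in $B_0$ having just been removed. Assume (G1). There are at most $d(3N\beta+1)$ reintroductions, and this bound replaces (G2) in the proof of Lemma \ref{lem:paths}(a). Parts (b), (e) and (f) of that lemma, and Lemma \ref{lem:episode}, hold with the same proofs.

A raised variable waits at zero at most twice before it moves up. So it is high after being raised for time $2/\beta+3\le T_2$. A variable outside $B_0$ that has been raised since time 0 is also high.

We repeat the induction for (\ref{eq:induct}). Index 0 is dominant at time 0, and $t_0\ge1/\beta\ge2$. The previous paragraph replaces (\ref{eq:recover}), and it shows that all of $I_{k+1}$ is high at $s_k$. Each variable of $B_{k+1}$ is thus still positive at $s_k+1/3$, and moves down from then on. At $t_k$ it is either negative, or at zero with velocity $-1$. To become positive it must hit zero from below and then wait for time $1/\beta\ge2$. Hence $S_{k+1}\le0$ on $[t_k,t_k+2]$, and the rest of the argument is unchanged. \qed

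\subsection{Proof of Theorem \ref{th:main}(c)}

By Lemma \ref{lem:final}, it suffices in both (c) and (d) to show that $T^*=O(\log d)$ with high probability. Let $T_3$ be a sufficiently large multiple of $\log d$, depending on $p$. With high probability, every variable is called twice in every subinterval of $[0,d]$ of length $T_3-2$. We assume this event and $\mathcal G$, and consider only times up to $d$. Lemmas \ref{lem:paths}(c) and \ref{lem:episode}(a) then give three facts.
\begin{enumerate}
\item[(F1)] A variable that has been raised for the last $T_3$ time units is high.
\item[(F2)] Each episode has $t_k\le s_k+T_3$, because $B_k$ is raised on $[s_k,t_k]$.
\item[(F3)] If $s_k^+\ge t_k+T_3+1$, then $T^*\le t_k+T_3+1$. If no episode begins before $t_*+T_3$, then $T^*\le t_*+T_3$.
\end{enumerate}

Now let $p\le p_1$ and start from the empty model. For a large constant $T_4$, depending on $p$, the following hold with high probability.
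\begin{itemize}
\item In each block, all but at most $\kappa$ variables are called twice in $[1,T_4-1]$.
\item All but at most $\kappa$ variables of $B_1$ have a ring with mark $-1$ in $[T_4+2,2T_4]$.
\item Some variable of $B_0$ has no ring in $[0,2T_4+1]$.
\item At time $t_0$, at most $(p_1+\zeta)m$ variables of $B_1$ have a next unused coin that removes them.
\end{itemize}
As in the first step of the induction above, $s_0\le T_4$ and $t_0\ge2T_4+1$. So $B_1$ is lowered on $[T_4+1/4,t_0]$.

Consider a variable of $B_1$ that has a ring with mark $-1$ in $[T_4+2,2T_4]$. By Lemma \ref{lem:paths}(d) and (G2), it is inactive or negative just before that ring. It is therefore active from then until $t_0$, when it is below $-\delta/4$. It is raised from $t_0+3\omega$, and so it hits zero at most once during $[t_0,s_0^+]$. If its coin lets it pass, Lemma \ref{lem:paths}(b) shows that it exceeds $h/(5d)$ on $[t_0+h/(4d),s_0^+]$.

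All variables outside $B_1$ are raised on $[0,s_0^+]$. So if a second episode began, each block would at that time have at most $2\kappa+(p_1+\zeta)m<r$ coordinates below $h/(5d)$. By (\ref{eq:few}), every $S_l$ with $l\ge1$ would exceed $2\omega$, contrary to Lemma \ref{lem:engaged}(a). Hence there is no second episode, and (F2) and (F3) give $T^*\le T_4+2T_3+1$. \qed

\subsection{Proof of Theorem \ref{th:main}(d)}

Let $p\le p_1/2$. The \emph{class} of an index $k\ge1$ is its residue modulo $q$. Apart from episode 0, which can only come first, only episodes of class $a$ can stop a variable of $I_{a+1}$ from being raised.

\begin{lemma}\label{lem:break}
With high probability, uniformly in the starting state, no episode of class $a+1$ begins after the second episode of class $a$, for any $a$.
\end{lemma}

\begin{proof}
We use two further events. The first is that, at each finite $s_k$, at most $(p_1+\zeta)m$ variables of $B_{k+1}$ have a removal among their next two coins. As $2p\le p_1$, this fails with probability at most $(N+1)e^{-2\zeta^2m}$. For the second, let $\nu_{jk}$ be the first time from $s_k$ onwards at which $x_j\le6\omega$. We require that no clock rings in $(\nu_{jk},\nu_{jk}+10\omega]$, for any $j$ and $k$. The $\nu_{jk}$ are stopping times, so this fails with probability at most $10\omega\beta d^2(N+1)$. Both bounds tend to zero.

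Let $k'<k$ be successive episodes of class $a$. Let $s'$ be the start of the next episode of class $a$ after $k$, or infinity if there is none. It is enough to show that no episode of class $a+1$ begins in $(s_k,s')$. Call $j\in I_{a+1}$ \emph{exceptional} if any of the following holds:
\begin{itemize}
\item $j\in C_k$ and $x_j(s_k)\le1/2$;
\item $j\in C_{k'}$ and $x_j(s_{k'})\le1/2$;
\item $j\in B_{k+1}\cap B_{k'+1}$;
\item $j\in B_{k+1}$ and one of its next two coins at time $s_k$ removes it.
\end{itemize}
By Lemma \ref{lem:episode}(b) and (\ref{eq:overlap}), at most $5\kappa+2+(p_1+\zeta)m<r$ variables are exceptional. We claim that every other $j\in I_{a+1}$ satisfies
\begin{equation}\label{eq:clear}
x_j\ge h/(5d)\quad\text{on }[t_k+h/(4d),\,s'].
\end{equation}
Given this, (\ref{eq:few}) and Lemma \ref{lem:engaged}(a) show that no index of class $a+1$ is engaged on that interval. By Lemma \ref{lem:episode}(a), no new episode begins between $s_k$ and the start of the interval. So it remains to prove (\ref{eq:clear}).

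If $j\in C_k$, then $j$ is raised on $[s_k,s']$ and stays above $1/3$. Suppose instead that $j\in B_{k+1}$. Then $j\in C_{k'}$ and $j$ is raised on $[s_{k'},s_k]$, so $x_j(s_k)\ge1/2-2\eta$. It is raised again on $[t_k+3\omega,s']$. If it hits zero at most twice in $[s_k,s']$, then it stays active, and Lemma \ref{lem:paths}(b) gives (\ref{eq:clear}).

If $t_k\le s_k+1/3$, then $x_j>1/8$ on $[s_k,t_k]$ and there is no hit in $[s_k,s']$. Otherwise Lemma \ref{lem:episode}(d) applies. From time $s_k+1/3$, when it is still above $1/8$, and for as long as $t\le t_k$, the variable descends at unit speed to $-\delta/2$ and then stays below $-\delta/2+\eta$. This accounts for at most one hit. If $x_j(t_k)>4\omega$ there is no further hit. If $x_j(t_k)<-4\omega$, then $j$ is still negative at $t_k+3\omega+\eta$. From that time it moves up, so there is at most one further hit.

We finish by excluding the case $t_k>s_k+1/3$ and $|x_j(t_k)|\le4\omega$. Here $j$ is still descending at $t_k$, so $t_k\in[\nu_{jk}+2\omega,\nu_{jk}+10\omega]$. The batch $B_k$ is raised on $[s_k,t_k]$, so its coordinates are at least $-\eta$ on $[s_k+1/4,t_k]$. As $S_k(t_k)=\omega/4$, some $i\in B_k$ has $0<x_i(t_k)\le\omega/4+d\eta$. Had $i$ been active throughout $[t_k-\omega,t_k]$, Lemma \ref{lem:paths}(b) would give $x_i(t_k)\ge\omega-3\eta$. So its clock rang in that interval, which lies inside $(\nu_{jk},\nu_{jk}+10\omega]$. This contradicts the second event.
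\end{proof}

By (F2) and (F3), by time $t_*+(q+2)(2T_3+1)$ either $T^*$ has been reached or $q+2$ episodes have begun. In the latter case two of them have the same class, $a$ say. Let $s$ be the start of the second episode of class $a$.

By Lemma \ref{lem:break}, no index of class $a+1$ is engaged after time $s$. So $I_{a+2}$ is raised from time $s$ onwards, and by (F1) it is high from $s+T_3$ onwards. From then on no index of class $a+2$ can be engaged, so $I_{a+3}$ is high from $s+2T_3$ onwards. Continuing round the cycle, all $q$ blocks are high at time $s+qT_3$. So is $B_0$, which is always raised.

Hence $T^*=O(\log d)$ with high probability. None of the error bounds depends on the starting state in $[-R,R]^d$, and Lemma \ref{lem:final} completes the proof. \qed

\end{document}
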